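# Aggregating incoherent agents in either order

Claude

*Autonomous unpublished manuscript*

Ines and Kwame monitor a volcano with three vents. Let $X_j$ say that the next eruption will begin at vent $j$, so that exactly one of $X_1,X_2,X_3$ is true. Their credences are these:

| | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| Ines | 0.9 | 0.9 | 0.1 |
| Kwame | 0.1 | 0.1 | 0.8 |

We must issue one coherent forecast. Suppose we move Ines to the nearest coherent credences in Euclidean distance, $(0.5,0.5,0)$, and then average her with Kwame. We get $(0.3,0.3,0.4)$. If we average first and repair afterwards, we get $(0.35,0.35,0.3)$. So the third vent is the most likely or the least likely, depending on the order in which we work. Had we taken geometric averages and repaired by rescaling, both orders would have given about $(0.34,0.34,0.32)$. Could a better method of repair have saved the ordinary average? And would the geometric method still work if we asked the experts different questions?

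Pettigrew (2017) investigates when such procedures agree. His main result, Theorem 10, has three standing assumptions: the propositions form a partition, credences are fixed by minimizing an additive Bregman divergence, and pooling is linear or geometric. It says that agreement with a certain one-step procedure ties linear pooling to squared Euclidean distance (SED), and geometric pooling to the generalized Kullback-Leibler divergence (GKL). His Theorem 13 treats divergence measured in the opposite direction.[^1]

This paper removes all three assumptions. I allow any finite set of contingent propositions, any continuous fixing rule, and any continuous, strictly increasing, unanimous method of pooling proposition by proposition. I determine exactly when the order of operations can be made irrelevant. On partitions, for rules that treat the cells alike, the Bregman form turns out to be a consequence of this requirement.

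Sections 1 and 2 describe the methods of aggregating and fixing, and section 3 says what it is for them to cooperate. Section 4 introduces the logical properties on which cooperation depends. Section 5 contains the results: Theorem 1 says when any cooperating rule exists, Theorem 2 identifies the rules on partitions, and Theorems 3 and 5 treat the two directions of divergence. Section 6 draws some morals, and section 7 concludes. All proofs are in the Appendix.

[^1]: Numbering follows the arXiv text. The example above shows that its claim that SED-fixing commutes with linear pooling needs a restriction. I recall that the journal version qualifies its claims about SED, but I have not been able to check this. I claim no priority for that correction, or for Theorem 5(ii) below.

## 1 Aggregating credences

An *agenda* is a finite list $\mathcal F=\{X_1,\dots,X_m\}$ of contingent propositions. Put $I=(0,1)$, and let $C=I^m$ be the set of non-extreme credence functions on $\mathcal F$. Our agents have credences in $C$, so geometric pooling is always defined. The impossibility results apply a fortiori when credences of 0 and 1 are admitted.

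The coherent credence functions form the convex hull $P\subseteq[0,1]^m$ of the truth-value vectors of the possible worlds. Write $P^\circ$ for the relative interior of $P$, and $L$ for the linear space parallel to its affine hull. Contingency gives $P^\circ\subseteq C$.

Fix a number $n\ge2$ of agents.

> **Pooling.** A *pooling method* is a continuous function $T:I^n\to I$, strictly increasing in each argument, with $T(x,\dots,x)=x$. It is applied to each proposition separately, giving a map $C^n\to C$.

A *scale* is a continuous, strictly increasing $g:I\to\mathbb R$. We write $g(0)$ and $g(1)$ for its limits, which may be infinite, and we apply $g$ to vectors coordinatewise. Given positive weights $\alpha_k$ summing to 1, the corresponding *$g$-mean* is

$$M_g^\alpha(x_1,\dots,x_n)=g^{-1}\Big(\sum_k\alpha_k\,g(x_k)\Big).$$

These are the weighted quasi-arithmetic means. Each determines its scale up to a positive affine transformation. The scale $x$ gives linear pooling, LP. The scale $\log x$ gives unnormalized geometric pooling, $\mathrm{GP}_-$, whose normalization on a partition is GP. The scale $\log\frac{x}{1-x}$ gives log-odds pooling, LO. We do not assume that $T$ is a $g$-mean.

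## 2 Fixing incoherent credences

> **Fixing.** A *fixing rule* is a continuous map $R:C\to P$ with $R(c)=c$ whenever $c$ is coherent.

Since $P$ is compact, minimizing any continuous divergence gives a fixing rule, provided the minimizers are unique. The main examples come from the *additive Bregman divergence* with scale $g$:

$$\mathfrak D(p,c)=\sum_{i=1}^m\int_{c_i}^{p_i}\big(g(s)-g(c_i)\big)\,ds .$$

This is the divergence generated by a strictly convex $\varphi$ with $\varphi'=g$. The scale $2x$ gives SED, and $\log x$ gives GKL. In Pettigrew's notation,

$$\mathrm{Fix}_{\mathfrak D_1}(c)=\arg\min_{p\in P}\mathfrak D(p,c),\qquad \mathrm{Fix}_{\mathfrak D_2}(c)=\arg\min_{p\in P}\mathfrak D(c,p).$$

The first is always a fixing rule, and I also write it $\mathrm{Fix}_g$. Hess and Levine (2024) study minimizers of this kind on general agendas.

The one-step procedure mentioned above extends a proposal of Osherson and Vardi (2006). It is the weighted coherent approximation principle:

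$$\mathrm{WCAP}^\alpha_{\mathfrak D_1}(c_1,\dots,c_n)=\arg\min_{p\in P}\sum_k\alpha_k\mathfrak D(p,c_k).$$

## 3 Aggregate-then-fix vs fix-then-aggregate

**Definition 1.** A fixing rule $R$ *cooperates* with $T$ if there is some map $S$ such that, for all $c_1,\dots,c_n\in C$,

$$R\big(T(c_1,\dots,c_n)\big)=S\big(R(c_1),\dots,R(c_n)\big).$$

This demands very little. Aggregating and then fixing need only agree with fixing and then aggregating *in some way*, for one group size and one choice of weights.

Commutation with linear pooling is the case $S=\mathrm{LP}$. Pettigrew's condition $R\circ\mathrm{GP}=\mathrm{GP}\circ R$ is also covered. Applied to identical agents, it shows that $R$ is normalization, and so $R\circ\mathrm{GP}_-=\mathrm{GP}\circ R$.

We will see that a cooperating rule takes values in $P^\circ$. Cooperation then amounts to $R\circ T=R\circ T\circ R$: fixing the agents beforehand makes no difference to the final verdict.

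## 4 Beyond partitions

A *literal* is a member of $\mathcal F$ or the negation of one. We identify logically equivalent literals. An *atom* is a literal that no other literal entails.

**Definition 2.**

- $\mathcal F$ is *equational* if $P=\operatorname{aff}(P)\cap[0,1]^m$. That is, every incoherent credence function violates a linear equation that holds at all worlds.
- A set of literals is *independent* if, once we discard one member of each pair $\ell,\neg\ell$ that it contains, every assignment of truth values to the rest is possible.
- $\mathcal F$ is *free* if the set of all its literals is independent.
- A literal $\ell$ is *isolated* if, at any world, its truth value can be switched without changing that of any literal besides $\ell$ and $\neg\ell$.
- A scale $g$ *guards* $\ell$ if either $\ell\in\mathcal F$ and $g(0)=-\infty$, or $\neg\ell\in\mathcal F$ and $g(1)=\infty$.

In a free agenda, the only logical relations are equivalence and negation. A two-cell partition is free. A larger partition is equational but not free, and its atoms are its cells.

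A scale guards $\ell$ when it puts zero credence in $\ell$ infinitely far away. The scale of LP guards nothing, that of $\mathrm{GP}_-$ guards the members of $\mathcal F$, and that of LO guards every literal.

## 5 The main results

### 5.1 Fixing by any rule

**Theorem 1.** *Let $\mathcal F$ be any agenda and $T$ any pooling method.*

*(i) If $\mathcal F$ is free, some fixing rule cooperates with $T$.*

*(ii) If $\mathcal F$ is not free, some fixing rule cooperates with $T$ iff all of the following hold:*

- *$T$ is a $g$-mean for some scale $g$;*
- *$\mathcal F$ is equational;*
- *the atoms that $g$ does not guard are independent.*

In particular, linear pooling cooperates with some fixing rule iff the agenda is free. No choice of divergence could have helped with Ines and Kwame.

On a partition, call a fixing rule *neutral* if it commutes with permutations of the cells.

**Theorem 2.** *Let $\mathcal F$ be a partition with $m\ge2$ cells. A neutral fixing rule $R$ cooperates with a pooling method $T$ iff there is a scale $g$ such that $T$ is a $g$-mean, $R=\mathrm{Fix}_g$, and either $m=2$ or $g(0)=-\infty$. In particular:*

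*(i) $R$ cooperates with LP iff $m=2$ and $R=\mathrm{Fix}_{\mathrm{SED}}$;*

*(ii) $R$ cooperates with $\mathrm{GP}_-$ iff $R=\mathrm{Fix}_{\mathrm{GKL}}$.*

These are Pettigrew's two pairings, obtained without mentioning WCAP and without supposing that $R$ minimizes anything.

### 5.2 Minimizing distance from coherence

If the members of $\mathcal F$ are logically independent, there is nothing to fix. The next result extends Pettigrew's Theorem 10 to every other agenda and to every pooling method.

**Theorem 3.** *Suppose $P\ne[0,1]^m$, and let $\mathfrak D$ be the additive Bregman divergence with scale $g$. The following are equivalent:*

*(a) $\mathrm{Fix}_{\mathfrak D_1}$ cooperates with $T$.*

*(b) $T$ is a $g$-mean, $\mathcal F$ is equational, and every atom that $g$ does not guard is isolated.*

*(c) $\mathrm{Fix}_{\mathfrak D_1}$ maps $C$ into $C$ and, for some weights $\alpha$,*

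$$\mathrm{WCAP}^\alpha_{\mathfrak D_1}=\mathrm{Fix}_{\mathfrak D_1}\circ T=\mathrm{Fix}_{\mathfrak D_1}\circ T\circ\mathrm{Fix}_{\mathfrak D_1}.$$

*Moreover, on every agenda, $\mathrm{WCAP}^\alpha_{\mathfrak D_1}=\mathrm{Fix}_{\mathfrak D_1}\circ T$ iff $T=M^\alpha_g$.*

So agreement between the two-step procedures already forces agreement with the one-step procedure.

**Corollary 4.** *Suppose $P\neq[0,1]^m$, and let $\mathfrak D$ be an additive Bregman divergence.*

*(i) $\mathrm{Fix}_{\mathfrak D_1}$ cooperates with LP iff $\mathfrak D$ is a positive multiple of SED and $\mathcal F$ is free.*

*(ii) $\mathrm{Fix}_{\mathfrak D_1}$ cooperates with $\mathrm{GP}_-$ iff $\mathfrak D$ is a positive multiple of GKL, $\mathcal F$ is equational, and every atom outside $\mathcal F$ is isolated.*

*(iii) If $\mathcal F$ is closed under negation and any fixing rule cooperates with any pooling method, then $\mathrm{Fix}_{\mathrm{GKL}_1}$ cooperates with $\mathrm{GP}_-$.*

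The table applies Theorems 1 and 3. "Bregman" means that $\mathrm{Fix}_g$ cooperates, where $g$ is the method's scale. "Other" means that some rule cooperates, but no $\mathrm{Fix}_{\mathfrak D_1}$ does.

| Agenda | LP | $\mathrm{GP}_-$ | LO |
|---|---|---|---|
| Two-cell partition | Bregman | Bregman | Bregman |
| Larger partition, or all contingent disjunctions of its cells | none | Bregman | Bregman |
| $\{Y,Z,Y\vee Z\}$, with $Y,Z$ exclusive but not exhaustive | none | other | Bregman |
| Negations of the cells of a three-cell partition | none | none | Bregman |
| $\{Y,Z\}$, with $Y$ strictly stronger than $Z$ | none | none | none |
| $\{Y,Z,Y\wedge Z\}$, with $Y,Z$ independent | none | none | none |

In the third row, a rule that works keeps the credence in $Y\vee Z$ and divides it in the ratio $c(Y):c(Z)$. The last two agendas are not equational, so every pooling method fails on them.

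### 5.3 Minimizing distance to coherence

**Theorem 5.** *Let $\mathcal F$ be a partition. Let $\mathfrak D$ be generated by a strictly convex $\varphi$ that is continuous on $[0,1]$ and twice continuously differentiable on $I$. Suppose $\mathrm{Fix}_{\mathfrak D_2}$ is single-valued on $C$.*

*(i) If $m\ge3$, then $\mathrm{Fix}_{\mathfrak D_2}$ cooperates with $T$ iff $\mathfrak D$ is a positive multiple of GKL and $T=\mathrm{GP}_-$ for some weights.*

*(ii) If $m=2$, then $\mathrm{Fix}_{\mathfrak D_2}$ cooperates with LP iff $\varphi''(x)=\varphi''(1-x)$ for all $x\in I$.*

Part (i) singles out both the divergence and the pooling method. It concerns the two-step procedures only, since $\mathrm{WCAP}_{\mathrm{GKL}_2}$ is a normalized linear pool.

## 6 The philosophical significance of the results

Pettigrew's no dilemmas argument says that we should choose methods whose order of application does not matter. Our results show how much that premise delivers. On any agenda that is not free, it forces us to pool by averaging on some scale. On partitions it also dictates the neutral fixing rule. On agendas as simple as $\{Y,Z,Y\wedge Z\}$, it cannot be satisfied within our framework.

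The results also bear on his section 9, which favours SED and linear pooling by considering coherent agents on $\{X_1,X_2,X_3,X_1\vee X_2\}$. Once incoherent agents are admitted, that agenda points the other way. It is equational and contains its atoms, but it is not free. So no rule cooperates with LP, while $\mathrm{Fix}_{\mathrm{GKL}_1}$ cooperates with $\mathrm{GP}_-$. This does not remove the choice he identifies between WCAP and pooling on the finest partition alone. It does show that linear pooling faces a dilemma that geometric pooling escapes.

Three of our assumptions cannot simply be dropped.

- *Pooling proposition by proposition.* Otherwise we could build the fixing rule into the pooling method.
- *Strict monotonicity.* If $Y$ is strictly stronger than $Z$, the rule $(y,z)\mapsto(y,\max(y,z))$ commutes with taking maxima.
- *Continuity of $R$.* If $P$ has at least three vertices, then $P\setminus C$ contains a segment. We could map the incoherent functions injectively into it, and an injective rule satisfies Definition 1 trivially.

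Several earlier results lie nearby. Dietrich and List (2017) characterize proposition-wise pooling on general agendas, but for coherent agents. Neyman and Roughgarden (2023) pair quasi-arithmetic pooling of coherent forecasts with scoring rules, and axiomatize it with associativity among the axioms. Hu and Kang (2026) ask when affine reconciliation of forecasts commutes with taking quantiles.

Mathematically, the closest work is on consistent aggregation (Aczél and Maksa 1996; Maksa 1999). It derives quasi-arithmetic forms from an equation like that in Definition 1, with real-valued, strictly monotone functions in place of $R$. Our $R$ takes values in a polytope and need not be monotone. The dichotomy in Lemma 9 is a topological counterpart of one that Kearnes (1996) found for powers of idempotent simple algebras.

## 7 Conclusion

Whether fixing and pooling can be made to cooperate depends on the logic of the agenda, on whether the pool is an average on some scale, and on which ends of that scale are infinite. Linear pooling succeeds only on free agendas. Among agendas closed under negation, geometric pooling with GKL succeeds wherever any of our methods does.

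## 8 Appendix: Proofs

### 8.1 Preliminaries

We use four standard facts.

**(A)** (Aczél 1948; 1966, §6.4.) Let $*$ be a continuous operation on a compact interval, strictly increasing in each argument, with $x*x=x$ and
$$(a*b)*(c*d)=(a*c)*(b*d).$$
Then $g(x*y)=\lambda g(x)+(1-\lambda)g(y)$ for some continuous, strictly increasing $g$ and some $\lambda\in(0,1)$.

**(B)** (Invariance of domain.) A continuous injection from a nonempty open subset of $\mathbb R^a$ into $\mathbb R^b$ requires $a\le b$, and is open if $a=b$.

**(C)** (Cauchy.) A continuous function on an open box is affine if its small increments in each coordinate direction are locally independent of the base point.

**(D)** A relatively closed subset of an interval is itself an interval if it contains a point strictly between any two of its points.

In (A), $\lambda$ is unique and $g$ is unique up to a positive affine transformation. For suppose $f,\mu$ also work, and put $\psi=f\circ g^{-1}$. Then
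$$\psi(w+\lambda h)-\psi(w)=\mu\big(\psi(x+h)-\psi(x)\big)\quad\text{for } w=\lambda x+(1-\lambda)y.$$
Holding $x$ fixed and varying $y$, we see from (C) that $\psi$ is affine. Hence $\mu=\lambda$. The same uniqueness follows for $g$-means, on putting $x*y=M_g^\alpha(x,y,\dots,y)$.

Next, let $\mathfrak D$ have scale $g$. Up to a term depending only on $c$,
$$\mathfrak D(p,c)=\sum_i\varphi(p_i)-\langle g(c),p\rangle,\tag{1}$$
where $\varphi$ is an antiderivative of $g$, extended to $[0,1]$ by limits. As a function of $p$, this is lower semicontinuous, finite on $C$, and strictly convex where finite. So it has a unique minimizer on any compact convex subset of the cube that meets $C$. If $c^\nu\to c$ and $\mathrm{Fix}_g(c^\nu)\to p$, lower semicontinuity shows that $p$ is the minimizer for $c$. Thus $\mathrm{Fix}_g$ is continuous. The first-order condition gives, for $p\in P^\circ$,
$$\mathrm{Fix}_g(c)=p\iff g(c)-g(p)\in L^\perp.\tag{2}$$
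Averaging (1) over the agents gives the known identity (see Adamčík 2014; Pettigrew 2017)
$$\mathrm{WCAP}^\alpha_{\mathfrak D_1}=\mathrm{Fix}_g\circ M_g^\alpha.\tag{3}$$
By contingency, $L^\perp$ contains no coordinate vector $e_i$.

For a literal $\ell$, let $\sigma_\ell$ have $i$th entry $1$ if $X_i\equiv\ell$, $-1$ if $X_i\equiv\neg\ell$, and $0$ otherwise.

**Lemma 6.**

*(i) $\mathcal F$ is equational iff $P\cap C=P^\circ$. In that case, each point of $P\setminus P^\circ$ gives credence 0 to some atom.*

*(ii) $\mathcal F$ is free iff it is equational and its atoms are independent.*

*(iii) If $\mathcal F$ is equational, then $\ell$ is isolated iff $\sigma_\ell\in L$.*

*Proof.* (i) If $\mathcal F$ is equational, $P\cap C=\operatorname{aff}(P)\cap C$ is open in $\operatorname{aff}(P)$, so it equals $P^\circ$. Conversely, suppose $P\cap C=P^\circ$. This set is then nonempty, open and closed in the convex set $\operatorname{aff}(P)\cap C$. So the two sets are equal, and we take closures. Finally, a point of $P\setminus C$ gives credence 0 to some literal, and hence to any atom entailing it.

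(ii) The forward direction is immediate. For the converse, list the atoms up to negation as $\ell_1,\dots,\ell_s$. By independence, $p\mapsto(p(\ell_r))_r$ maps $P$ onto $[0,1]^s$. It is also injective. Otherwise we could move from $P^\circ$ to $P\setminus P^\circ$ without changing the credence in any atom, contrary to (i).

Each $p_i$ is therefore a nonconstant affine function on $[0,1]^s$, with values 0 or 1 at the vertices. Its coefficients are integers whose absolute values sum to 1. So it is $p(\ell_r)$ or $1-p(\ell_r)$ for some $r$, and $\mathcal F$ is free.

(iii) Switching $\ell$ changes a truth-value vector by $\pm\sigma_\ell$, so isolation implies $\sigma_\ell\in L$. If $\sigma_\ell\in L$, the switched vector is a vertex of the cube lying in $\operatorname{aff}(P)$, and hence in $P$. It is therefore a truth-value vector. □

### 8.2 Three lemmas on equivalence relations

An equivalence relation $\sim$ is *compatible* with an operation if equivalent arguments yield equivalent values. A fixing rule $R$ defines a closed equivalence relation on $C$ by $R(c)=R(c')$, and it cooperates with $T$ iff this relation is compatible with $T$.

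Call $\sim$ *linear* on a set, with scale $g$ and *kernel* $K$, if $K$ is a subspace of $\mathbb R^m$ and, on that set,
$$x\sim y\iff g(x)-g(y)\in K.$$
A relation that is linear on $C$ with scale $g$ is compatible with every $g$-mean.

The first lemma is a simple case of the description of congruences of convex sets (see Sokolova and Woracek 2015).

**Lemma 7.** *Let $\Theta\subseteq\mathbb R^m$ be open and convex, and let $0<\lambda<1$. If a closed equivalence relation on $\Theta$ is compatible with $x*y=\lambda x+(1-\lambda)y$, then there is a subspace $K$ such that $x\sim y$ iff $x-y\in K$.*

*Proof.* If $x\sim y$, then $x*y\sim x*x=x$. So the classes are convex, by (D).

Given $z,w\in\Theta$, the point $a=(w-\lambda^rz)/(1-\lambda^r)$ lies in $\Theta$ for large $r$. Applying $x\mapsto x*a$ a total of $r$ times gives the map $x\mapsto w+\lambda^r(x-z)$, which thus preserves $\sim$. It follows that the affine hulls of all classes are parallel to one subspace $K$.

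Taking $z$ in the relative interior of its class shows that every $w$ is in the relative interior of its own. So the convex set $(w+K)\cap\Theta$ is partitioned into relatively open classes. It must be a single class. □

**Lemma 8.** *Let $\sim$ be an equivalence relation on $C$ compatible with $T$. Suppose it is linear on a neighbourhood of each point, always with the same scale $g$ and kernel $K$. If $K$ is not spanned by coordinate vectors, then $T$ is a $g$-mean.*

*Proof.* Use $g$ to change coordinates, so that $T$ is a function on $g(I)^n$. A subspace is spanned by its nonzero vectors of minimal support. So some such $k\in K$ has two nonzero entries $k_i,k_j$. By minimality, any vector of $K$ supported within the support of $k$ is a multiple of $k$.

Fix $x^0,y\in g(I)^n$. For $x$ near $x^0$, let $w_l$ have $i$th coordinate $x_l$ and all other coordinates $y_l$, for $l=1,\dots,n$. For small $s$, uniformly in such $x$, we have $w_l+sk\sim w_l$. Hence
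$$T(w_1,\dots,w_l+sk,\dots,w_n)\sim T(w_1,\dots,w_n),$$
and both points lie in one neighbourhood on which $\sim$ is linear. Their difference is in $K$ and vanishes off the support of $k$, so it is a multiple of $k$. Comparing coordinates $i$ and $j$ gives
$$\frac{T(x+sk_ie_l)-T(x)}{k_i}=\frac{T(y+sk_je_l)-T(y)}{k_j}.$$
The right side does not depend on $x$. By (C), $T$ is affine. Since $T(x,\dots,x)=x$ and $T$ is strictly increasing, it is a weighted average with positive weights. □

**Lemma 9.** *Let $\sim$ be a closed equivalence relation on $C$ compatible with $T$. Then at least one of the following holds:*

*(a) $\sim$ is linear with the identity scale, and its kernel is spanned by coordinate vectors;*

*(b) for some scale $g$, $T$ is a $g$-mean and $\sim$ is linear with scale $g$.*

*Proof.* Put $x*y=T(x,y,\dots,y)$, acting coordinatewise on $C$. This operation is continuous, strictly increasing in each argument, and idempotent. On distinct numbers, its value lies strictly between them. The relation $\sim$ is compatible with $*$, so each class is closed under $*$.

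*Step 1: moving points.* Call a finite composite of maps $x\mapsto x*a$, with $a\in C$, a *shift*. A shift preserves $\sim$ and acts on each coordinate by a continuous, strictly increasing function. We claim that any $z\in C$ can be shifted to any $w\in C$.

In one coordinate, the points reachable from $z_i$ form an open interval containing $z_i$. Suppose its supremum $s$ is less than 1, and take $a>s$. Then $s*a>s$, so $x*a>s$ for reachable $x$ near $s$, which is impossible. Likewise the infimum is 0. Since $w_i*w_i=w_i$, we can pad the sequences of steps so that all coordinates use the same number. This proves the claim.

*Step 2: arcs.* The *support* of a pair $x\sim y$ is $\{i:x_i\ne y_i\}$. A *circuit* is a minimal nonempty support. Let $J$ be a circuit and $j\in J$. We claim that, for every $w\in C$, there is a continuous curve $\gamma$, defined near $w_j$, with
$$\gamma(w_j)=w,\qquad\gamma(r)\sim w,\qquad\gamma(r)_j=r,\qquad\gamma(r)_i=w_i\quad(i\notin J).\tag{4}$$

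Take $x\sim y$ with support $J$. Let $A$ be the part of their class lying in the closed box that they span. It is compact and closed under $*$. By (D), its $j$th projection is the whole interval between $x_j$ and $y_j$. That projection is injective, since two points of $A$ agreeing at $j$ have a support properly contained in $J$. So $A$ is an arc parametrized by its $j$th coordinate. Shifting a point of this arc other than an endpoint to $w$, and reparametrizing, gives (4).

*Step 3: circuits with one element.* If $\{j\}$ is a circuit, (4) shows that the classes are open in each line parallel to the $j$th axis. So each such line in $C$ lies in one class. Let $N$ be the set of these $j$.

Suppose $x\sim y$ differ outside $N$. Overwriting the $N$-coordinates of $y$ with those of $x$ gives a nonempty support disjoint from $N$. This contains a circuit with at least two elements. So, if there is no such circuit, $x\sim y$ iff $x$ and $y$ agree outside $N$, and (a) holds.

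From now on, let $J$ be a circuit with $|J|\ge2$, and let $j\in J$.

*Step 4: the identity in (A) holds locally.* For a $2\times2$ array $Y$, write
$$\mathrm{row}(Y)=(y_{11}*y_{12})*(y_{21}*y_{22}),\qquad \mathrm{col}(Y)=(y_{11}*y_{21})*(y_{12}*y_{22}).$$
Fix $t\in I$, put $w=(t,\dots,t)$, and take $\gamma$ as in (4). For $a\in I$, let $\hat a$ be $w$ with its $j$th coordinate replaced by $a$. For $a,b,e,r$ near $t$, consider these arrays of points of $C$:
$$W=\begin{pmatrix}w*\hat a&w*\hat b\\ w*\hat b&w*\hat e\end{pmatrix},\qquad Y=\begin{pmatrix}w*\hat a&w*\hat b\\ \gamma(r)*\hat b&\gamma(r)*\hat e\end{pmatrix}.$$
They are entrywise equivalent, and $W$ is symmetric. Hence
$$\mathrm{row}(Y)\sim\mathrm{row}(W)=\mathrm{col}(W)\sim\mathrm{col}(Y).$$

In a coordinate $i\ne j$, the rows of $Y$ are $(t,t)$ and $(u,u)$, where $u=\gamma(r)_i*t$. There $\mathrm{row}(Y)$ and $\mathrm{col}(Y)$ both equal $t*u$. So they can differ only at $j$. But $\{j\}$ is not a support, because $J$ is minimal. They are therefore equal.

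The $j$th coordinates of the entries of $Y$ are
$$(t*a,\ t*b,\ r*b,\ r*e).$$
This is a continuous injective function of $(a,b,r,e)$. By (B), its image contains a neighbourhood of $(t,t,t,t)$. So the identity in (A) holds on an interval around $t$.

*Step 5: from local to global.* By (A), $*$ is a weighted quasi-arithmetic mean on an interval around each $t$. On overlaps, the weights agree and the scales differ by positive affine transformations. Adjust the scales successively along a locally finite chain of intervals covering $I$. This gives one scale $g$ and one $\lambda$ that represent $*$ near every $t$.

Each point of $C$ now has an open box around it to which Lemma 7 applies, after changing coordinates by $g$. Overlapping boxes have the same kernel. Since $C$ is connected, there is a single kernel $K$.

By (4), $K$ contains a nonzero vector supported in $J$. By the minimality of $J$, it contains no $e_i$ with $i\in J$. So $K$ is not spanned by coordinate vectors, and Lemma 8 shows that $T$ is a $g$-mean. Lemma 7 then applies to all of $g(I)^m$, giving (b). □

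### 8.3 Two lemmas on fixing rules

Given a scale $g$ and a subspace $K$, let $\pi:\mathbb R^m\to\mathbb R^m/K$ be the quotient map. Put $h=\pi\circ g$ and $\Omega=h(C)$. The set $\Omega$ is open and convex, and $h:C\to\Omega$ is continuous and open.

**Lemma 10.** *Let $R$ be a fixing rule whose relation is linear on $C$, with scale $g$ and kernel $K$. Then:*

*(i) $R(C)=P^\circ$, $\dim K=m-\dim P$, and $\mathcal F$ is equational;*

*(ii) the unguarded atoms are independent;*

*(iii) if $K=L^\perp$, every unguarded atom is isolated.*

*Proof.* (i) We can write $R=\rho\circ h$, where $\rho:\Omega\to P$ is continuous and injective. Since $R$ is the identity on $P^\circ$, the map $h$ is injective there. Applying (B) to $\rho$ and to $h|_{P^\circ}$ gives $\dim\Omega=\dim P$, and shows that $\rho(\Omega)$ is open in $\operatorname{aff}(P)$. Thus
$$P\cap C\subseteq\rho(\Omega)\subseteq P^\circ\subseteq P\cap C.$$
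Now use Lemma 6(i).

(ii) Let $\ell$ be an unguarded atom. Let $p$ be the average of the truth-value vectors at which $\ell$ is false. A literal has credence 0 at $p$ iff it entails $\ell$, and so iff it is $\ell$. Thus $p_i=0$ iff $X_i\equiv\ell$, and $p_i=1$ iff $X_i\equiv\neg\ell$. Since $\ell$ is unguarded, $g(p)$ is finite.

Choose $p^\nu\in P^\circ$ tending to $p$. If $\pi(g(p))$ were in $\Omega$, then
$$p=\lim\rho(h(p^\nu))=\rho(\pi(g(p)))\in P^\circ,$$
which is false. Separating $\pi(g(p))$ from $\Omega$ gives a nonzero $u\in K^\perp$ with
$$\langle u,g(c)\rangle\le\langle u,g(p)\rangle\quad\text{for all }c\in C.$$
Letting $c$ tend to $p$ in all coordinates but one, we find that
$$u_i\le0\ \text{ if }X_i\equiv\ell,\qquad u_i\ge0\ \text{ if }X_i\equiv\neg\ell,\qquad u_i=0\ \text{ otherwise.}\tag{5}$$

Say that $c$ *sets $\ell$ to $t$* if it gives $t$ to each $X_i\equiv\ell$ and $1-t$ to each $X_i\equiv\neg\ell$. For such $c$, (5) shows that $\langle u,g(c)\rangle$ is a strictly decreasing function of $t$ alone. Now $R(R(c))=R(c)$ by (i), so $g(R(c))-g(c)\in K$. Hence $\langle u,g(R(c))\rangle=\langle u,g(c)\rangle$. Being coherent, $R(c)$ sets $\ell$ to some value, and that value must be $t$.

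List the unguarded atoms up to negation as $\ell_1,\dots,\ell_s$. They involve disjoint sets of coordinates, so some $c\in C$ sets them to any prescribed $t_1,\dots,t_s\in I$. Then the coherent function $R(c)$ does so too. The image of $P$ under $q\mapsto(q(\ell_r))_r$ is therefore all of $[0,1]^s$. Each vertex of this cube must come from a world, so the $\ell_r$ are independent.

(iii) Here $u\in L$, so the entries of $u$ are equal on equivalent propositions and opposite on negations. By (5), $u$ is a nonzero multiple of $\sigma_\ell$. Apply Lemma 6(iii). □

The next lemma adapts the familiar argument that an infinite slope at the boundary keeps a projection in the interior (compare Csiszár 1975).

**Lemma 11.** *Let $\mathcal F$ be equational, and let $\mathfrak D$ have scale $g$. Let $J$ be a possibly empty set of indices of logically independent members of $\mathcal F$. Suppose each unguarded atom is isolated, or else is $X_j$ or $\neg X_j$ for some $j\in J$. Define*
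$$R(c)=\arg\min\{\mathfrak D(p,c):p\in P,\ p_J=c_J\}.$$
*Then $R$ is a fixing rule with values in $P^\circ$, and it cooperates with every $g$-mean.*

*Proof.* The projection $p\mapsto p_J$ maps $P$ onto $[0,1]^J$, and so maps $P^\circ$ onto $I^J$. The feasible set therefore contains some $q\in P^\circ$, and there is a unique minimizer $p$.

Suppose $p\notin P^\circ$. By Lemma 6(i), $p(\ell)=0$ for some atom $\ell$. As $p_J=c_J\in I^J$, this atom is not $X_j$ or $\neg X_j$ for any $j\in J$. Two cases remain.

- *$\ell$ is guarded.* Move from $p$ towards $q$. The $i$th summand of $\mathfrak D$ has right derivative $(g(p_i)-g(c_i))(q_i-p_i)$. This is never $+\infty$, and it is $-\infty$ for at least one $i$.
- *$\ell$ is isolated.* Then $\sigma_\ell\in L$, so $p+\varepsilon\sigma_\ell$ is feasible for small $\varepsilon>0$. Each coordinate that changes moves from 0 or 1 towards $c_i$.

In both cases the divergence decreases, a contradiction. So $p\in P^\circ$.

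Put $L_J=\{u\in L:u_J=0\}$ and $K=\{k\in L_J^\perp:k_J=0\}$. By the first-order condition,
$$R(c)=p\iff p\in P^\circ\text{ and }g(p)-g(c)\in K.$$
So $R$ leaves the points of $P\cap C=P^\circ$ unchanged, and its relation is linear with scale $g$ and kernel $K$.

It remains to prove continuity. We have $\dim L_J=\dim P-|J|$, and $L_J^\perp$ contains $e_j$ for each $j\in J$. Hence $\dim K=m-\dim P$. The map $h|_{P^\circ}$ is a continuous bijection onto $\Omega$, and so a homeomorphism by (B). Thus $R=(h|_{P^\circ})^{-1}\circ h$ is continuous. □

### 8.4 Proof of Theorem 1

(i) Choose one member of $\mathcal F$ from each class of propositions that are equivalent up to negation. Let $R$ keep the credences in these, and fill in the rest coherently. Then $R(c)=R(c')$ iff $c$ and $c'$ agree on the chosen propositions. This relation is compatible with every $T$.

(ii) Suppose $R$ cooperates with $T$, and apply Lemma 9. In case (a), the identity scale guards nothing. Lemmas 10 and 6(ii) would then make $\mathcal F$ free. So (b) holds, and Lemma 10 gives the remaining two conditions.

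Conversely, suppose the three conditions hold. For each unguarded atom, counted up to negation, choose one member of $\mathcal F$ equivalent to it or to its negation. Apply Lemma 11, with $J$ indexing the chosen members. □

### 8.5 Proof of Theorem 3 and Corollary 4

Assume (a). By Lemmas 9 and 10(i), $\mathcal F$ is equational and $\mathrm{Fix}_g$ takes values in $P^\circ$. By (2), its relation is linear with scale $g$ and kernel $L^\perp$. Since $\mathcal F$ is equational and $P$ is not the cube, $L^\perp\ne\{0\}$. As $L^\perp$ contains no coordinate vector, Lemma 8 shows that $T$ is a $g$-mean. Lemma 10(iii) completes the proof of (b).

Assume (b). Lemma 11 with $J=\emptyset$ shows that $\mathrm{Fix}_g$ maps into $P^\circ$ and cooperates with $T$. Together with (3), this gives (c). And (c) gives (a), with $S=\mathrm{Fix}_g\circ T$.

For the last assertion, one direction is (3). For the other, suppose $\mathrm{Fix}_g\circ T=\mathrm{Fix}_g\circ M_g^\alpha$, and let $x\in I^n$. By contingency, some $p\in P^\circ$ has $p_1=M_g^\alpha(x)$. Let agent $k$ give $x_k$ to $X_1$ and agree with $p$ elsewhere. The $g$-mean of these agents is $p$, so their $T$-pool is fixed to $p$. By (2),
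$$\big(g(T(x))-g(p_1)\big)e_1\in L^\perp.$$
Since $e_1\notin L^\perp$, we get $T(x)=M_g^\alpha(x)$. □

Parts (i) and (ii) of the corollary follow from the uniqueness of scales. For (i), we also use Lemma 6(ii), together with the facts that isolated literals are independent and that every literal of a free agenda is isolated. For (iii), Theorem 1 and Lemma 6(ii) show that $\mathcal F$ is equational. Every atom belongs to $\mathcal F$, so (ii) applies. □

### 8.6 Proof of Theorem 2

Suppose the neutral rule $R$ cooperates with $T$. By Lemmas 9 and 10(i), its relation is linear with some scale $g$, and its kernel $K$ is a line. By neutrality, $K$ is invariant under permutations of the coordinates. So either $K$ is spanned by $(1,\dots,1)$, or $m=2$ and $K$ is spanned by $(1,-1)$. The second option would make the distinct coherent functions $(\frac13,\frac23)$ and $(\frac23,\frac13)$ equivalent. Hence $K=L^\perp$.

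This excludes case (a) of Lemma 9, so $T$ is a $g$-mean. Since $R(c)\in P^\circ$ and $g(c)-g(R(c))\in L^\perp$, (2) gives $R=\mathrm{Fix}_g$.

It remains to see when $\mathrm{Fix}_g$ cooperates with a $g$-mean, and Theorem 3 answers this. Partitions are equational. If $m=2$, both atoms are isolated. If $m\ge3$, the atoms are the cells, none is isolated, and no cell is the negation of another. They are therefore guarded iff $g(0)=-\infty$. The two special cases follow from the uniqueness of scales. □

### 8.7 Proof of Theorem 5

Put $R=\mathrm{Fix}_{\mathfrak D_2}$. The map $(c,p)\mapsto\mathfrak D(c,p)$, extended by limits, is continuous from $C\times P$ to $[0,\infty]$. Since its minimizers are unique, $R$ is a continuous and neutral fixing rule. If $R(c)=p\in P^\circ$, the first-order condition says that
$$(p_i-c_i)\,\varphi''(p_i)\ \text{ does not depend on }i.\tag{6}$$

(i) Suppose $R$ cooperates with $T$. By Theorem 2, $R=\mathrm{Fix}_f$ for a scale $f$ with $f(0)=-\infty$. For $p\in P^\circ$ and $s>0$, define $c\in C$ by $f(c_i)=f(p_i)-s$. Then $R(c)=p$, by (2). Letting $s\to\infty$ in (6) shows that $p_i\varphi''(p_i)$ does not depend on $i$.

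Since $m\ge3$, any $x,y\in I$ with $x+y<1$ occur as $p_1,p_2$. So $x\varphi''(x)$ is constant on $I$, and the constant is positive by strict convexity. Thus $\mathfrak D$ is a positive multiple of GKL.

For GKL, minimizing $\mathfrak D(c,p)$ over $P$ means maximizing $\sum_ic_i\log p_i$. So $R$ is normalization, which is $\mathrm{Fix}_{\log}$. By Theorem 3, this rule cooperates with $T$ iff $T=\mathrm{GP}_-$. That proves both directions.

(ii) If $R$ cooperates with LP, Theorem 2 gives $R=\mathrm{Fix}_{\mathrm{SED}}$. So $R(x+s,1-x+s)=(x,1-x)$ for small $s$, and (6) yields $\varphi''(x)=\varphi''(1-x)$.

Conversely, given this symmetry, the derivative of $x\mapsto\mathfrak D(c,(x,1-x))$ is
$$\varphi''(x)\,(2x-1-c_1+c_2).$$
Since $\varphi''$ is nonnegative and vanishes on no interval, the minimizer is $x=(1+c_1-c_2)/2$. So $R$ is affine, and it commutes with LP. □

## References

Aczél, J. (1948). On mean values. *Bulletin of the American Mathematical Society*, 54, 392–400.

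Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Aczél, J., & Maksa, Gy. (1996). Solution of the rectangular $m\times n$ generalized bisymmetry equation and of the problem of consistent aggregation. *Journal of Mathematical Analysis and Applications*, 203, 104–126.

Adamčík, M. (2014). The information geometry of Bregman divergences and some applications in multi-expert reasoning. *Entropy*, 16, 6338–6381.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 146–158.

Dietrich, F., & List, C. (2017). Probabilistic opinion pooling generalized. Part one: general agendas. *Social Choice and Welfare*, 48, 747–786.

Hess, R., & Levine, L. (2024). How to quantify the coherence of a set of beliefs. arXiv:2412.02777.

Hu, S., & Kang, Y. (2026). Coherence is not enough: Aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167.

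Kearnes, K. A. (1996). Idempotent simple algebras. In *Logic and Algebra (Pontignano, 1994)*. Marcel Dekker.

Maksa, Gy. (1999). Solution of generalized bisymmetry type equations without surjectivity assumptions. *Aequationes Mathematicae*, 57, 50–74.

Neyman, E., & Roughgarden, T. (2023). From proper scoring rules to max-min optimal forecast aggregation. *Operations Research*, 71. arXiv:2102.07081.

Osherson, D., & Vardi, M. (2006). Aggregating disparate estimates of chance. *Games and Economic Behavior*, 56, 148–173.

Pettigrew, R. (2017). Aggregating incoherent agents who disagree. arXiv:1709.03981. Journal version: *Synthese*, 196 (2019), 2737–2776.

Sokolova, A., & Woracek, H. (2015). Congruences of convex algebras. *Journal of Pure and Applied Algebra*, 219, 3110–3148.
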